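# Staleness Is Personalization in Semi-Synchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-synchronous algorithm PerFedS², each user equipment (UE) computes its next gradient at a model that has just absorbed its previous one. Existing analyses count the resulting staleness as an error. We ask which objective the algorithm actually minimizes, and show that staleness acts as additional personalization. For convex quadratic losses and random participation, the expected models converge exactly to the solution of a Moreau-envelope personalization problem, at every step size $\beta<1/L$. For non-convex losses and regular deterministic schedules, the effective objective contains one extra adaptation step of length $\beta/4$, provided that an antisymmetric matrix attached to the schedule, its *circulation*, vanishes. No other length works, and none works if the circulation is nonzero. Broadcasting the midpoint of two consecutive models removes the extra step. On this basis we determine the worst-case rate of every periodic schedule with exact gradients: after $K$ rounds it is $K^{-2/3}$, $K^{-4/5}$ or $K^{-1}$. Round robin among three or more groups is always in the slowest class. With the midpoint broadcast, free-running groups attain $K^{-4/5}$, up to a logarithm, for almost every choice of their speeds.

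## I. Introduction

Federated learning (FL) trains a model on data that remain on many UEs. When these data are heterogeneous, personalized FL (PFL) trains a model that each UE can adapt, either by a gradient step, as in Per-FedAvg [2], or by a proximal step, as in pFedMe [3]. You *et al.* [1] combined Per-FedAvg with semi-synchronous aggregation. In their algorithm, PerFedS², the server updates once $A$ gradients have arrived and returns the new model to the UEs that sent them.

In [1], as in the asynchronous PFL method of [4], personalization defines the objective and staleness adds an error term. However, the model that a UE receives has just been moved along that UE's own gradient. The UE therefore differentiates its loss at a model already adapted to it, as a meta-learning method would. This raises a question: *does staleness change the amount of personalization, and what does PerFedS² really minimize?*

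Several lines of work are close to this question. The works [5], [6] analysed asynchronous SGD through virtual iterates, a device that we also use. For heterogeneous data and exact gradients, [7] obtained the rate $K^{-2/3}$ by shuffling the workers. The recent work [8] obtained the same rate for workers whose computation times divide one another. These analyses bound the staleness bias without identifying it. The work [9] interpreted staleness as momentum for homogeneous data.

For methods without staleness, expansions in the step size have revealed implicit objectives [10]–[13], and [14] found exact ones for local updates on quadratics. Reversing the data order was proposed in [15] and studied further in [16], [17]. In particular, [16] combined reversal with momentum to obtain a fourth-order squared bias on strongly convex problems. Lower bounds for arbitrary permutations without staleness appear in [18].

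Two difficulties remain in the semi-synchronous setting. (1) Every UE has a gradient in flight, so the state is not a single model and there is no epoch map on models to expand. (2) The schedule produced by real upload times is usually aperiodic, so errors cannot be cancelled over a period.

Our contributions are as follows.

- We identify the effective objective of PerFedS² for non-convex losses. For periodic schedules without circulation, the $\beta^2$ error term of [7], [8] becomes $\beta^4$ with respect to this objective. A midpoint broadcast gives the same improvement for the intended objective (Theorem 1).
- We prove an exact version for quadratic losses, in which the stale copies held by the UEs converge in expectation to the personalized models of pFedMe (Theorem 2).
- We prove matching lower bounds and classify all periodic schedules (Theorems 3 and 4).
- We show that incommensurable upload times remove the circulation without any scheduling (Theorem 5).

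Section II describes the algorithm and Section III formulates the problem. Section IV analyses convergence, Section V treats scheduling, and Section VI compares the results with earlier ones.

## II. Semi-Synchronous Learning Mechanism

### A. Review: Personalized Federated Learning

There are $n$ UEs with losses $f_i$. Per-FedAvg gives UE $i$ the objective
$$F_i(w)=f_i(w-\alpha\nabla f_i(w)),$$
where $\alpha\ge0$ is the adaptation step. The case $\alpha=0$ is ordinary FL. The pFedMe formulation instead replaces each loss by its Moreau envelope, $\min_u\{f_i(u)+\|u-w\|^2/(2\mu)\}$. The minimizing $u$ is the personalized model of UE $i$. From now on we work directly with the functions $F_i$.

### B. PerFedS² with an Interpolated Broadcast

Fix $1\le A<n$, and call a set of $A$ UEs a *cohort*. Let $\mathcal A_k$ be the cohort whose gradients arrive in round $k\ge0$. UE $i$ holds a model $u_k^i$ and a pending gradient $h_k^i$. Initially $u_0^i=w_0$ and $h_0^i=\nabla F_i(w_0)+\zeta_{-1}^i$, where $\zeta$ denotes gradient noise.

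For a parameter $\lambda\in[0,1]$, the server computes
$$w_{k+1}=w_k-\frac\beta A\sum_{i\in\mathcal A_k}h_k^i,\qquad v_k=(1-\lambda)w_k+\lambda w_{k+1}.\tag{1}$$
It sends $v_k$ to the cohort, whose members set
$$u_{k+1}^i=v_k,\qquad h_{k+1}^i=\nabla F_i(v_k)+\zeta_k^i.\tag{2}$$
The other UEs keep their models and pending gradients.

PerFedS² is the case $\lambda=1$, with a staleness threshold large enough that no forced refresh occurs. We call $\lambda=1/2$ the *midpoint broadcast*. It needs no extra communication and no per-UE storage.

The iterates oscillate as the cohorts take turns, so the server reports a running average. With $L$ the smoothness constant and $\gamma=L\beta$, it is
$$\bar w_0=w_0,\qquad \bar w_{k+1}=(1-\gamma)\bar w_k+\gamma v_k.\tag{3}$$

## III. System Model and Problem Formulation

### A. Scheduling Model

For a cohort $\mathcal C$, let $p_{\mathcal C}\in\mathbb R^n$ be its indicator vector divided by $A$. Write $p_k=p_{\mathcal A_k}$.

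**Definition 1.** A deterministic schedule is *regular* if, for some $S$, every UE appears in any $S$ consecutive rounds, and there are a probability distribution $q$ on cohorts, a bounded sequence $d_k\in\mathbb R^n$ and a matrix $\Omega$ with the following two properties.

1. $d_{k+1}-d_k=p_k-\eta$, where $\eta=\sum_{\mathcal C}q_{\mathcal C}p_{\mathcal C}$.
2. Put $m_k=(d_k+d_{k+1})/2$, and consider the sequences
$$\mathbb 1\{\mathcal A_k=\mathcal C\}-q_{\mathcal C},\qquad m_k,\qquad p_km_k^\top-\Omega.\tag{4}$$
Let $R(N)$ be one plus the supremum of the norms of their sums over at most $N$ consecutive rounds. Then $R(N)=o(N)$.

We call $\Omega$ the *circulation* of the schedule.

The vector $\eta$ is the relative participation frequency of [1], and $d_k^j$ records how far UE $j$ is ahead of its share. Thus $\Omega_{ij}$ measures whether UE $j$ tends to be ahead or behind when UE $i$ is served. It is a discrete form of the area term in the averaging of oscillatory systems [19].

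Every periodic schedule that contains all UEs is regular, with $R(N)=O(1)$. To see this, choose the additive constant in $d_k$ so that $m_k$ sums to zero over a period.

### B. Illustrative Example

Write $F_{\mathcal C}=\frac1A\sum_{i\in\mathcal C}F_i$. Let two disjoint cohorts alternate, as in the bandwidth example of [1], with $\lambda=1$ and exact gradients. On an orbit of period two, the models $u_1,u_2$ that they receive satisfy
$$u_1=u_2-\beta\nabla F_{\mathcal C_1}(u_1),\qquad u_2=u_1-\beta\nabla F_{\mathcal C_2}(u_2).$$
Staleness has made the steps implicit. With $w=(u_1+u_2)/2$, these equations become
$$u_j=w-\tfrac\beta2\nabla F_{\mathcal C_j}(u_j),\qquad \nabla F_{\mathcal C_1}(u_1)+\nabla F_{\mathcal C_2}(u_2)=0.$$
These are the stationarity conditions of pFedMe with $\mu=\beta/2$.

### C. Problem Formulation

The intended objective is $F=\sum_i\eta_iF_i$. It equals the objective of [1] when $\eta$ is uniform. Otherwise, replacing $F_i$ by $F_i/(n\eta_i)$ restores equal weights, as in [8].

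For $\theta\in\mathbb R$, define
$$F^\theta(w)=\sum_{\mathcal C}q_{\mathcal C}\,F_{\mathcal C}\big(w-\theta\nabla F_{\mathcal C}(w)\big).\tag{5}$$
This objective adds an adaptation step of length $\theta$, with the cohorts as tasks. Note that $F^0=F$.

Our first problem is to find the $\theta$, if any, for which the algorithm minimizes $F^\theta$. The second is to determine, for a given schedule and $\lambda$, the worst-case error with exact gradients,
$$\mathcal E_K=\inf_{0<\beta\le1/L}\ \sup\ \frac1K\sum_{k<K}\|\nabla F(\bar w_k)\|^2.\tag{6}$$
The supremum is over all dimensions, functions $F_i$ and initial points that satisfy Assumption 2 below.

## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** The schedule is regular.

**Assumption 2.** For fixed positive constants $C,L,\rho,\Delta$, we have $\|\nabla F_i\|\le C$ and $\|\nabla^2F_i\|\le L$, each $\nabla^2F_i$ is $\rho$-Lipschitz, and $F(w_0)-\inf F\le\Delta$.

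**Assumption 3.** Given the past, the noise vectors of a round are independent. Their means have norm at most $\delta$ and their second moments are at most $\sigma^2$, where $\delta\le\sigma\le C$.

For $\alpha=0$, the smoothness conditions are those of [1]. For $\alpha>0$, they hold whenever $f_i$ has bounded derivatives of orders one to four. The parameter $\delta$ allows for the bias of the meta-gradient estimator.

Constants hidden in $O(\cdot)$ depend only on $n$, the schedule and $C,L,\rho,\Delta$. We abbreviate $R=R(\lceil1/\beta\rceil)$, so that $\beta R\to0$ as $\beta\to0$.

Let $G(x)$ be the matrix with columns $\nabla F_i(x)$, so that $\nabla F=G\eta$. For an $n\times n$ matrix $X$, put
$$\mathcal B(x)[X]=\sum_{i,j}X_{ij}\nabla^2F_i(x)\nabla F_j(x).$$
This vector field is bounded and Lipschitz, with constants $O(\|X\|)$. Finally, define
$$c_k=d_k+\lambda(p_k-\eta),\qquad Q=\sum_{\mathcal C}q_{\mathcal C}(p_{\mathcal C}-\eta)(p_{\mathcal C}-\eta)^\top,\qquad M=\Omega+(\lambda-\tfrac12)Q.$$

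### B. Analysis of the Effective Objective

We need three lemmas, which concern the schedule, the iterates and the objective (5), respectively.

**Lemma 1.**

(a) We have $\Omega^\top=-\Omega$, $Q\ne0$ and $\Omega\mathbf 1=Q\mathbf 1=0$. In particular, $M=0$ if and only if $\lambda=1/2$ and $\Omega=0$.

(b) Let $I_0=0$, $J_0=0$ and
$$I_{k+1}=(1-\gamma)I_k+c_k,\qquad J_{k+1}=(1-\gamma)J_k+p_kc_k^\top-M.$$
For $\beta\le1/L$, both $\|I_k\|$ and $\|J_k\|$ are $O(R)$, uniformly in $k$.

*Proof.* (a) Average the identity
$$(p_k-\eta)m_k^\top+m_k(p_k-\eta)^\top=d_{k+1}d_{k+1}^\top-d_kd_k^\top$$
over $k$. Since $d_k$ is bounded and $m_k$ has mean zero, we get $\Omega+\Omega^\top=0$. Also, $\mathbf 1^\top\Omega$ is the mean of $m_k^\top$, which is zero, and $Q\mathbf 1=0$ because $\mathbf 1^\top(p_{\mathcal C}-\eta)=0$. Every $\eta_i$ is positive and $A<n$, so $q$ is supported on at least two cohorts. Hence $Q\neq0$.

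(b) We have $c_k=m_k+(\lambda-\frac12)(p_k-\eta)$, and $p_k(p_k-\eta)^\top$ is a function of $\mathcal A_k$ with $q$-mean $Q$. By (4), the sums of $c_k$ and of $p_kc_k^\top-M$ over at most $N=\lceil1/\beta\rceil$ consecutive rounds are $O(R)$. Split the past into blocks of $N$ rounds. By Abel summation, the $j$-th most recent block contributes $O((1-\gamma)^{(j-1)N}R)$. These bounds sum to $O(R)$ because $(1-\gamma)^N\le e^{-L}$. ∎

Let $H_k$ be the matrix with columns $h_k^i$, and let $\bar\zeta_k=\frac1A\sum_{i\in\mathcal A_k}\zeta_k^i$. By (1) and (2), the virtual iterate $\hat w_k=w_k-\frac\beta AH_k\mathbf 1$ satisfies
$$\hat w_{k+1}=\hat w_k-\beta G(v_k)p_k-\beta\bar\zeta_k.\tag{7}$$
Let $\nu_k$ be the sum of the norms of the noise vectors of rounds $k-2S,\dots,k$. Then $\mathbb E\nu_k^2=O(\sigma^2)$.

**Lemma 2.** For sufficiently small $\beta$, there are points $y_k$, each determined by the noise before round $k$, such that
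$$y_{k+1}=y_k-\beta\Big(\nabla F(y_k)-\beta\mathcal B(y_k)[M]+\bar\zeta_k+O(e_k)\Big),\tag{8}$$
$$v_k=y_k-\beta G(y_k)c_k+O(e_k),\qquad w_k=y_k-\beta G(y_k)d_k+O(e_k),\tag{9}$$
where $e_k=\beta\big(\|\nabla F(y_k)\|+\beta R+\nu_k\big)$.

*Proof.* See the Appendix. ∎

**Lemma 3.** For sufficiently small $|\theta|$, the function $F^\theta$ is $2L$-smooth, $|F^\theta-F|\le|\theta|C^2$, and
$$\nabla F^\theta=\nabla F-2\theta\,\mathcal B[Q]+O\big(|\theta|\,\|\nabla F\|+\theta^2\big).\tag{10}$$

*Proof.* The bound on $|F^\theta-F|$ holds because $F_{\mathcal C}$ is $C$-Lipschitz. The gradient of the function indexed by $\mathcal C$ in (5) is
$$(I-\theta\nabla^2F_{\mathcal C}(w))\,\nabla F_{\mathcal C}(w-\theta\nabla F_{\mathcal C}(w)).$$
Its Lipschitz constant is at most $L(1+|\theta|L)^2+|\theta|\rho C\le2L$. It equals $\nabla F_{\mathcal C}-2\theta\nabla^2F_{\mathcal C}\nabla F_{\mathcal C}+O(\theta^2)$. Finally,
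$$\sum_{\mathcal C}q_{\mathcal C}\nabla^2F_{\mathcal C}\nabla F_{\mathcal C}=\mathcal B[Q+\eta\eta^\top]=\mathcal B[Q]+\nabla^2F\,\nabla F.\qquad∎$$

Comparing (8) with (10) shows that the symmetric part of $M$ acts as an adaptation step. The next theorem makes this precise.

**Theorem 1.** Let Assumptions 1–3 hold, and put
$$\theta=\frac{(2\lambda-1)\beta}{4},\qquad U=\frac{\Delta}{\beta K}+\frac{L\beta\sigma^2}{A}+\delta^2.$$
There are an absolute constant $C_0$ and a constant $\beta_0\in(0,1/L]$ such that the following hold for all $\beta\le\beta_0$ and $K\ge1$.

(a) If $\Omega=0$, then
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F^\theta(\bar w_k)\|^2\le C_0U+O(\beta^4R^2).$$

(b) For any $\Omega$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar w_k)\|^2\le C_0U+O(\beta^2).$$

(c) If $\lambda=1/2$, $\sigma=0$ and the schedule has period two, then (b) holds without the $O(\beta^2)$ term.

*Proof.* See the Appendix. ∎

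For PerFedS² we have $\theta=\beta/4$. In particular, for $A=1$ and $\alpha=0$, plain asynchronous SGD on a schedule without circulation performs Per-FedAvg, although it computes no Hessian. For $\lambda=0$ we have $\theta=-\beta/4$, which agrees with the gradient penalty found in [11] for SGD without staleness.

For larger cohorts, the effect can still be expressed through individual UEs. Put
$$\kappa=\frac{n-A}{A(n-1)}.$$

**Corollary 1.** Suppose that $\eta$ is uniform and that all pairs of UEs share a cohort equally often. Then Theorem 1(a) also holds with $F^\theta$ replaced by
$$\frac1n\sum_iF_i\big(w-\kappa\theta\nabla F_i(w)\big).$$

*Proof.* The diagonal entries of $Q$ equal $1/(nA)-1/n^2$, its off-diagonal entries are equal, and $Q\mathbf 1=0$. Hence $Q=\kappa(I/n-\mathbf 1\mathbf 1^\top/n^2)$. Lemma 3, applied to singleton cohorts with step $\kappa\theta$, shows that the new objective has all three properties in that lemma. The proof of Theorem 1(a) uses no others. ∎

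### C. An Exact Identity for Quadratic Losses

Theorem 1 concerns small steps. For quadratic losses and random cohorts, the personalization is exact and persists up to $\beta=1/L$. Assumptions 1–3 are not imposed in this subsection.

**Theorem 2.** Let the $F_i$ be quadratics with Hessians $0\preceq P_i\preceq LI$ and $\sum_iP_i\succ0$. Let $\lambda=1$ and $0<\beta<1/L$. Suppose that the gradients are unbiased and that each cohort is drawn uniformly, independently of the past. Then $\mathbb Ew_k$ converges linearly to the minimizer $w^*$ of
$$\frac1n\sum_i\min_u\Big\{F_i(u)+\frac{\|u-w\|^2}{2\kappa\beta}\Big\},\tag{11}$$
and $\mathbb Eu_k^i$ converges linearly to the personalized model of UE $i$ at $w^*$.

*Proof.* In this proof $w$ and $u^i$ denote expectations. Put $g^i=\nabla F_i(u^i)$, $g=\frac1n\sum_ig^i$ and $\omega=A/n$. Given $i\in\mathcal A_k$, each other UE lies in $\mathcal A_k$ with probability $(A-1)/(n-1)$. The expected cohort gradient is then $\kappa g^i+(1-\kappa)g$. Therefore one round maps
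$$w\mapsto w-\beta g,\qquad u^i\mapsto(1-\omega)u^i+\omega\big(w-\kappa\beta g^i-(1-\kappa)\beta g\big).$$
The fixed points are given by $g=0$ and $u^i=w-\kappa\beta\nabla F_i(u^i)$. These are the optimality conditions of (11). It remains to show that the linear part of the map has spectral radius below one.

Suppose that $1+t$ is an eigenvalue with $|1+t|\ge1$. Its eigenvector satisfies
$$tw=-\frac\beta n\sum_iP_iu^i,\qquad \big((t+\omega)I+\omega\kappa\beta P_i\big)u^i=\omega\big(1+(1-\kappa)t\big)w.$$
The eigenvalues $b_j$ of the matrices $\omega(I+\kappa\beta P_i)$ lie in $[\omega,\omega(1+\kappa)]\subset(0,2)$. Hence $t+b_j\ne0$, and so $w\neq0$. Normalize $\|w\|=1$, eliminate the $u^i$, and take the inner product with $w$. Diagonalizing each $P_i$ gives
$$t+\big(1+(1-\kappa)t\big)\sum_j\frac{a_j}{t+b_j}=0,\tag{12}$$
where $a_j\ge0$ and $a:=\sum_ja_j=\frac{\omega\beta}n\sum_i\langle w,P_iw\rangle\in(0,\omega)$.

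Put $s=(1-\kappa)a<1$ and $a_j'=a_j(1-(1-\kappa)b_j)$. Then $a_j'\ge0$ and $\sum_ja_j'\le a-s\omega$, and (12) becomes
$$t+s+\sum_j\frac{a_j'}{t+b_j}=0.\tag{13}$$
For real $t\ge0$, the left side of (12) is positive. For real $t\le-2$, the left side of (13) is negative. Thus $t$ is not real.

The imaginary part of (13) now shows that the numbers $\mu_j=a_j'/|t+b_j|^2$ sum to one. The real part gives $2\operatorname{Re}t=-s-\bar b$, where $\bar b=\sum_j\mu_jb_j\ge\omega$. By Jensen's inequality,
$$\sum_ja_j'=\sum_j\mu_j|t+b_j|^2\ge|t+\bar b|^2=|t|^2-s\bar b.$$
Consequently,
$$|1+t|^2-1\le\sum_ja_j'-s-(1-s)\bar b\le a-s-\omega<0,$$
which is a contradiction. ∎

## V. UE Scheduling

### A. Lower Bounds

The following bounds hold on the whole convex hull of the iterates, so no other averaging rule can avoid them.

**Theorem 3.** Fix a regular schedule, $\lambda\in[0,1]$ and $\vartheta\in\mathbb R$. There is $c>0$ with the following property. For every $\beta\in(0,1/L]$, every $K$ and each item below, there is an instance satisfying Assumption 2, with exact gradients, on which the stated inequality holds throughout the convex hull of $w_0,\dots,w_K$.

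1. $\|\nabla F\|^2\ge c/(1+\beta K)$.
2. $\|\nabla F^{\vartheta\beta}\|^2\ge c\beta^2$, provided that $M\ne2\vartheta Q$.
3. $\|\nabla F\|^2\ge c\beta^4$, provided that $\lambda=1/2$ and, for some $W$, any $W$ consecutive rounds contain a $k$ with $\mathcal A_{k+2}\ne\mathcal A_k$.

By Lemma 1, $M=2\vartheta Q$ holds only when $\Omega=0$ and $\vartheta=(2\lambda-1)/4$. Thus item 2 shows that both the hypothesis and the adaptation step in Theorem 1(a) are necessary.

*Proof.* *Item 1.* Fix a smooth compactly supported $\psi$ with $\psi(x)=x$ on $[-1,1]$. Let $\ell=\sqrt{1+\beta K}$, $F_i(x)=\varepsilon\psi(x/\ell)$ and $w_0=0$. Assumption 2 holds for a small constant $\varepsilon\le1$. The gradient equals $\varepsilon/\ell$ on $[-\ell,\ell]$, and the iterates stay there because $\beta K\varepsilon/\ell\le\ell$.

*Preparation for items 2 and 3.* We use polynomials $\varphi_i$ whose average $\varphi=\sum_i\eta_i\varphi_i$ satisfies $\nabla\varphi(w)=w+O(\|w\|^2)$. Multiply them by a fixed smooth, compactly supported cutoff equal to one on the unit ball, and set $F_i=\varepsilon\varphi_i$. For a small constant $\varepsilon$, Assumption 2 holds. The iterates are those of the $\varphi_i$ with step $\varepsilon\beta$, and $F^{\vartheta\beta}=\varepsilon\varphi^{\vartheta\varepsilon\beta}$. It therefore suffices to treat the $\varphi_i$ with sufficiently small $\beta$.

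We start from $w_0=O(\beta)$, so $y_0=O(\beta)$ by (9). As long as $\|y_k\|$ is below a small constant, (8) gives
$$\|y_{k+1}\|\le(1-\beta/2)\|y_k\|+O(\beta^2).$$
By induction and (9), all of $y_k,w_k,v_k$ are $O(\beta)$. Hence $e_k=O(\beta^2R)=o(\beta)$, uniformly in $k$. Below we write $w=(x,t)$ and denote components by superscripts.

*Item 2.* The nonzero matrix $M-2\vartheta Q$ annihilates $\mathbf 1$ on both sides. We can therefore choose $a,s\in\mathbb R^n$ with $\eta^\top a=\eta^\top s=0$ and $a^\top(M-2\vartheta Q)s=1$. Put $b=a^\top Ms$, and on $\mathbb R^2$ let
$$\varphi_i(x,t)=s_ix+a_ixt+\tfrac12(x^2+t^2),\qquad w_0=(0,b\beta).$$
For $X=M$ and $X=Q$, we have $\mathcal B(0)[X]=(0,a^\top Xs)$. Thus (8) gives
$$y_{k+1}^t=(1-\beta)y_k^t+\beta\big(b\beta+o(\beta)\big).$$
The $t$-row of $G(y_k)$ is $O(\beta)$, so (9) gives $w_k^t=y_k^t+o(\beta)$. It follows that $w_k^t=b\beta+o(\beta)$ for all $k$. By (10), on the convex hull,
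$$\partial_t\varphi^{\vartheta\beta}=t-2\vartheta\beta\,a^\top Qs+O(\beta^2)=\beta+o(\beta).$$

*Item 3.* On $\mathbb R^n\times\mathbb R$, let
$$\varphi_i(x,t)=x_i-\eta^\top x+\tfrac12\big(\|x\|^2+t^2+t\|x\|^2\big),\qquad w_0=(0,-\beta^2).$$
By (1), $w_{k+1}^x-w_k^x=-\beta(p_k-\eta)+O(\beta^2)$. Since $\lambda=1/2$,
$$v_k^x-2v_{k+1}^x+v_{k+2}^x=-\tfrac\beta2(p_{k+2}-p_k)+O(\beta^2).$$
Hence any $W+2$ consecutive rounds contain an $l$ with $\|v_l^x\|\ge c'\beta$, for a constant $c'>0$.

By (7),
$$\hat w_{k+1}^t=\hat w_k^t-\beta\big(v_k^t+\tfrac12\|v_k^x\|^2\big).$$
The $t$-row of $H_k$ is $O(\beta)$, so $w_k^t$ and $v_k^t$ are within $O(\beta^2)$ of $\hat w_k^t$. Then $\hat w_{k+1}^t=(1-\beta)\hat w_k^t+O(\beta^3)$, and all three quantities are $O(\beta^2)$. In turn, the $t$-row of $H_k$ is $O(\beta^2)$, and the three quantities differ by $O(\beta^3)$. Solving the recursion gives
$$w_k^t=-\beta^2(1-\beta)^k-\frac\beta2\sum_{l<k}(1-\beta)^{k-1-l}\|v_l^x\|^2+O(\beta^3).$$
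For $k\le1/\beta$, the first term is at most $-\beta^2/4$. For larger $k$, the last $\lfloor1/\beta\rfloor$ summands have weights at least $1/4$, and a fixed fraction of them have $\|v_l^x\|\ge c'\beta$. Thus $t\le-c''\beta^2$ on the convex hull, for a constant $c''>0$.

Now $\nabla\varphi=((1+t)x,\ t+\|x\|^2/2)$. If $\|x\|^2\le c''\beta^2$, the last component has modulus at least $c''\beta^2/2$. Otherwise, the first component has norm at least $\sqrt{c''}\beta/2$. ∎

### B. Periodic Schedules

**Theorem 4.** For every periodic schedule containing all UEs and every $\lambda\in[0,1]$,
$$\mathcal E_K=\begin{cases}\Theta(K^{-2/3})&\text{if }\lambda\ne\frac12\text{ or }\Omega\ne0,\\[2pt] \Theta(K^{-4/5})&\text{if }\lambda=\frac12,\ \Omega=0\text{ and the least period exceeds two},\\[2pt] \Theta(K^{-1})&\text{if }\lambda=\frac12\text{ and the least period is two}.\end{cases}$$

*Proof.* Period one is impossible since $A<n$. Period two gives $m_k=0$ and hence $\Omega=0$. The cases are therefore exhaustive and disjoint.

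Recall that $R=O(1)$. The upper bounds follow from parts (b), (a) and (c) of Theorem 1, with $\beta=\beta_0K^{-1/3}$, $\beta_0K^{-1/5}$ and $\beta_0$, respectively.

By Theorem 3 with $\vartheta=0$, the supremum in (6) is at least $c/(1+\beta K)$ in every case. It is also at least $c\beta^2$ in the first case and $c\beta^4$ in the second. Minimizing over $\beta\le1/L$ gives the lower bounds. ∎

The greedy rule described in [1] serves the UEs with the least participation so far. When $\eta$ is uniform, $A$ divides $n$ and ties are broken by index, it produces round robin. We compare this order with the reversed order of [15].

**Corollary 2.**

(a) Round robin among $r\ge3$ disjoint cohorts has $\mathcal E_K=\Theta(K^{-2/3})$ for every $\lambda$.

(b) Take any periodic schedule containing all UEs, and play its period alternately forwards and backwards. The new schedule has the same $\eta$, satisfies Definition 1 with $2S$ in place of $S$, and has $\Omega=0$. With the midpoint broadcast, it has $\mathcal E_K=O(K^{-4/5})$.

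*Proof.* (a) The coordinate $m_k^j$ is zero when UE $j$ is served, and equals $(1/2-l/r)/A$ after $l$ further rounds, for $1\le l<r$. If the cohort of UE $i$ directly follows that of UE $j$, then $\Omega_{ij}=(1/2-1/r)/(rA^2)\ne0$.

(b) The frequencies are unchanged. A gap between visits to a UE is either an old gap or crosses one turning point, in which case it is at most $2S-1$. Let $N$ be the old period and take $d_0=0$. Then $d_{2N}=0$ and $p_{2N-1-k}=p_k$, so $d_{2N-k}=-d_k$ and $m_{2N-1-k}=-m_k$. Both $m_k$ and $p_km_k^\top$ therefore sum to zero over the new period. ∎

### C. Free-Running Cohorts

Partition the UEs into $r\ge3$ cohorts $\mathcal C_1,\dots,\mathcal C_r$. Suppose that every member of $\mathcal C_j$ needs a fixed time $T_j$ to compute and upload a gradient. Equal finishing times within a cohort are what the bandwidth allocation of [1] aims for, and for $A=1$ they are no restriction. All UEs start at time zero, so $\mathcal C_j$ is served at times $T_j,2T_j,\dots$.

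We use three classical facts [20]. For irrational $x$, let $D_N(x)$ be the discrepancy of $x,2x,\dots,Nx$ modulo one with respect to arcs. Let $((x))=x-\lfloor x\rfloor-1/2$ for non-integer $x$, and let $((x))=0$ for integer $x$.

- The sum of $((lx))$ over any $N$ consecutive positive integers $l$ is $O(ND_N(x))$ (Koksma's inequality).
- $D_N(x)\to0$ for every irrational $x$ (Weyl).
- $ND_N(x)=O(\log^2N)$ for almost every $x$ (Khintchine).

**Theorem 5.** If all ratios $T_i/T_j$ with $i\ne j$ are irrational, then the schedule is regular and $\Omega=0$. For almost every $(T_1,\dots,T_r)$, we have $R(N)=O(\log^2N)$, and the midpoint broadcast satisfies
$$cK^{-4/5}\le\mathcal E_K\le O\big((\log K/K)^{4/5}\big).$$

*Proof.* Between two rounds of one cohort there are boundedly many others. With $q_{\mathcal C_j}\propto1/T_j$, the number of rounds of $\mathcal C_j$ in any window differs from its share by $O(1)$.

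Let $V$ be the matrix with columns $p_{\mathcal C_j}-\eta$. It annihilates the vector $(1/T_j)_j$. Let $N_k\in\mathbb Z^r$ count the rounds of each cohort before round $k$, and put $d_k=V(N_k+\frac12\mathbf 1)$. Then $d_{k+1}-d_k=p_k-\eta$.

If round $k$ occurs at time $t_k$, the $j$-th entry of $(N_k+N_{k+1}+\mathbf 1)/2$ is $t_k/T_j-((t_k/T_j))$. This holds both for the cohort being served and for the others. Therefore
$$m_k=-\sum_j\big(\!\big(t_k/T_j\big)\!\big)\,(p_{\mathcal C_j}-\eta).$$
In particular, $m_k$ and $d_k$ are bounded.

In a window of at most $N$ rounds, the rounds of $\mathcal C_i$ occur at times $lT_i$ for $N'\le N$ consecutive integers $l$. Sum $m_k$ over these rounds. The term $j=i$ vanishes, and each other term is $O(N'D_{N'}(T_i/T_j))$. Since $p_k$ is constant on these rounds, summing over $i$ bounds the window sums of both $m_k$ and $p_km_k^\top$. The bound is always $o(N)$, and it is $O(\log^2N)$ for almost every choice of times.

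The upper bound on $\mathcal E_K$ is Theorem 1(a) with $\beta=\beta_0K^{-1/5}(\log K)^{-4/5}$. Since $r\ge3$ and every cohort recurs within $S$ rounds, item 3 of Theorem 3 applies. Together with item 1, it gives the lower bound. ∎

Equal upload times, with ties broken in a fixed order, give round robin. With the midpoint broadcast, almost every perturbation of these times, however small, therefore raises the convergence exponent from $2/3$ to $4/5$.

## VI. Performance Comparison

The table lists rates for the squared gradient norm with exact gradients.

| Method and schedule | Objective | Rate |
|---|---|---|
| Shuffled asynchronous SGD [7] | $F$ | $O(K^{-2/3})$ |
| Asynchronous SGD, times dividing one another [8] | $F$ | $O(K^{-2/3})$ |
| PerFedS², any periodic schedule | $F$ | $\Theta(K^{-2/3})$ |
| PerFedS², periodic, $\Omega=0$ | $F^{\beta/4}$ | $O(K^{-4/5})$ |
| Midpoint broadcast, least period above two, $\Omega=0$ | $F$ | $\Theta(K^{-4/5})$ |
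| Midpoint broadcast, almost all upload times | $F$ | $\tilde\Theta(K^{-4/5})$ |
| Midpoint broadcast, two alternating cohorts | $F$ | $\Theta(K^{-1})$ |

These results have the following limits.

- Our upper bounds use Lipschitz Hessians, which [7] and [8] do not need, and bounded gradients, which [8] does not need. We have not optimized the dependence on $n$ or on the schedule.
- With a fixed noise level, the usual $K^{-1/2}$ term eventually dominates. Our improvement concerns the term caused by heterogeneity and staleness.
- The lower bounds concern recursion (1)–(2) with a constant step, over the class in Assumption 2. Their instances are realized with $\alpha=0$. Methods that store or collect gradients from all UEs, such as those in [21], are not subject to them.
- Theorem 2 describes expectations and makes no claim about variances.

## VII. Conclusions

We have shown that staleness in PerFedS² has a systematic effect with two parts. The symmetric part is personalization: it adds an adaptation step of length $\beta/4$, which the midpoint broadcast removes. The antisymmetric part is the circulation of the schedule, which reversal or incommensurable upload times remove. These two parts, together with the exceptional case of two alternating cohorts, determine the worst-case rate of every periodic schedule. For convex quadratic losses and random participation, the personalization is exactly that of pFedMe.

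## Appendix

### Proof of Lemma 2

*Step 1: removing the first-order oscillation.* For small $\beta$, the contraction principle gives a unique $z_k$ with
$$z_k=\hat w_k+\beta G(z_k)(d_k+\mathbf 1/A).$$
It is determined by the noise before round $k$. By the definition of $\hat w_k$,
$$w_k=z_k-\beta G(z_k)d_k+\tfrac\beta A\big(H_k-G(z_k)\big)\mathbf 1.\tag{14}$$
Since $v_k=w_k-\lambda\beta H_kp_k$ and $d_k+\lambda p_k=c_k+\lambda\eta$,
$$v_k=z_k-\beta G(z_k)c_k-\lambda\beta\nabla F(z_k)+O\big(\beta\|H_k-G(z_k)\|\big).\tag{15}$$
Subtract the equations defining $z_{k+1}$ and $z_k$, and use (7) and $d_{k+1}-d_k=p_k-\eta$. This gives
$$z_{k+1}-z_k=-\beta\nabla F(z_k)-\beta\bar\zeta_k-\beta\big(G(v_k)-G(z_k)\big)p_k+O\big(\beta\|z_{k+1}-z_k\|\big).\tag{16}$$
The last term stands for $\beta(G(z_{k+1})-G(z_k))(d_{k+1}+\mathbf 1/A)$.

*Step 2: expansion.* Each gradient pending in round $k$ was computed at some $v_l$ with $k-S\le l<k$, or at $w_0$ if $k<S$. The intervening steps have total length $O(\beta(1+\nu_k))$. By (14), also $\|w_k-z_k\|=O(\beta(1+\nu_k))$. Hence
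$$\|H_k-G(z_k)\|=O(\beta+\nu_k).$$
Put $\epsilon_k=\beta(\|\nabla F(z_k)\|+\beta+\nu_k)$. For small $\beta$, (14)–(16) give
$$w_k=z_k-\beta G(z_k)d_k+O(\epsilon_k),\quad v_k=z_k-\beta G(z_k)c_k+O(\epsilon_k),\quad z_{k+1}-z_k=O(\epsilon_k).\tag{17}$$
Replace $v_k$ by $z_k-\beta G(z_k)c_k$ using the Lipschitz gradients, and then expand around $z_k$ using the Lipschitz Hessians. We obtain
$$\big(G(v_k)-G(z_k)\big)p_k=-\beta\mathcal B(z_k)[p_kc_k^\top]+O(\epsilon_k).$$
Substitution in (16) yields
$$z_{k+1}=z_k-\beta\Big(\nabla F(z_k)-\beta\mathcal B(z_k)[p_kc_k^\top]+\bar\zeta_k+O(\epsilon_k)\Big).\tag{18}$$

*Step 3: removing the second-order oscillation.* Define
$$y_k=z_k-\beta^2\mathcal B(z_k)[J_k].$$
By Lemma 1, $y_k-z_k=O(\beta^2R)$, and hence $\epsilon_k=O(e_k)$. Since $J_{k+1}-J_k=p_kc_k^\top-M-\gamma J_k$,
$$y_{k+1}-y_k=z_{k+1}-z_k-\beta^2\mathcal B(z_k)[p_kc_k^\top-M]+O(\beta^3R)+O(\beta^2R\,\epsilon_k).$$
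Both remainders are $O(\beta e_k)$, because $\beta R=O(1)$. Insert (18), and replace $z_k$ by $y_k$ inside the parentheses at a cost of $O(\beta^2R)=O(e_k)$. This proves (8). The same replacement in (17) proves (9). ∎

### Proof of Theorem 1

*Part (a).* Let $\Phi=F^\theta$ and $g_k=\nabla\Phi(y_k)$. Let $\chi_k$ be $\bar\zeta_k$ minus its conditional mean given the past. The $\chi_k$ are martingale differences with $\mathbb E\|\chi_k\|^2\le\sigma^2/A$.

Since $\Omega=0$, we have $\beta M=2\theta Q$. Lemmas 2 and 3 give
$$y_{k+1}=y_k-\beta(g_k+\chi_k+r_k),\qquad\|r_k\|\le\delta+O(e_k).\tag{19}$$
Define
$$\Gamma=\frac1K\sum_{k<K}\mathbb E\|g_k\|^2,\qquad\Xi=\frac1K\sum_{k<K}\mathbb Ee_k^2.$$
Because $\|\nabla F(y_k)\|\le\|g_k\|+O(\beta)$,
$$\Xi=O\big(\beta^2\Gamma+\beta^4R^2+\beta^2\sigma^2\big).\tag{20}$$

We first bound $\Gamma$. Take $\beta\le1/(12L)$. By $2L$-smoothness and $\mathbb E\langle g_k,\chi_k\rangle=0$,
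$$\begin{aligned}\mathbb E\Phi(y_{k+1})-\mathbb E\Phi(y_k)&\le-\tfrac\beta2\mathbb E\|g_k\|^2+\tfrac\beta2\mathbb E\|r_k\|^2+3L\beta^2\big(\mathbb E\|g_k\|^2+\sigma^2/A+\mathbb E\|r_k\|^2\big)\\&\le-\tfrac\beta4\mathbb E\|g_k\|^2+\beta\,\mathbb E\|r_k\|^2+3L\beta^2\sigma^2/A.\end{aligned}$$
By (9), $\mathbb E\|y_0-w_0\|^2=O(\beta^2)$. Thus $\mathbb E\Phi(y_0)-\inf\Phi\le\Delta+O(\beta)\le2\Delta$. Summing over $k$ gives $\Gamma\le12U+O(\Xi)$. For small $\beta$, the first term of (20) is absorbed into $\Gamma$ and the last into $U$. Hence
$$\Gamma\le26U+O(\beta^4R^2).\tag{21}$$

We next transfer this bound to $\bar w_k$. Define
$$x_k=\bar w_k-y_k+\gamma\beta G(y_k)I_k.$$
In the recursion for $x_k$ obtained from (3) and (9), the terms containing $c_k$ cancel:
$$x_{k+1}=(1-\gamma)x_k-(y_{k+1}-y_k)+O(\gamma e_k)+\gamma\beta\big(G(y_{k+1})-G(y_k)\big)I_{k+1}.$$
By (8), $y_{k+1}-y_k=O(e_k)$, so the last term is $O(\beta^2Re_k)=O(\beta e_k)$. Thus, for some $r_l'$ with $\|r_l'\|\le\delta+O(e_l)$,
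$$Lx_k=(1-\gamma)^kLx_0+\gamma\sum_{l<k}(1-\gamma)^{k-1-l}(g_l+\chi_l+r_l').$$
The kernel $\gamma(1-\gamma)^j$ has total mass one, so convolution with it does not increase sums of squares. By orthogonality, the martingale part has second moment at most $\gamma\sigma^2/A$. Also, $\mathbb E\|x_0\|^2=O(\beta^2)$. Therefore
$$\frac{L^2}K\sum_{k<K}\mathbb E\|x_k\|^2\le4\Gamma+\frac{4L\beta\sigma^2}A+8\delta^2+O(\Xi+\beta/K).\tag{22}$$
Finally,
$$\|\nabla\Phi(\bar w_k)\|\le\|g_k\|+2L\|x_k\|+O(\beta^2R).$$
Square this inequality, average it, and apply (20)–(22). For small $\beta$, the term $O(\beta/K)$ is at most $U$. This proves (a).

*Part (b).* Repeat the argument with $\Phi=F$, moving the term $\beta\mathcal B(y_k)[M]=O(\beta)$ into $r_k$ and $r_k'$. This adds $O(\beta^2)$ to the bound, and $\beta^4R^2=O(\beta^2)$.

*Part (c).* Here $c_k=m_k=0$. Put $s_k=\|v_k-z_k\|+\|z_{k+1}-z_k\|$. Every UE belongs to one of any two consecutive cohorts, so $\|H_k-G(z_k)\|=O(s_{k-1}+s_{k-2})$ for $k\ge2$. By (15) and (16),
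$$s_k=O\big(\beta(\|\nabla F(z_k)\|+s_{k-1}+s_{k-2})\big)\quad(k\ge2),\qquad s_0,s_1=O(\beta).$$
For small $\beta$, squaring and summing gives
$$\sum_{k<K}s_k^2=O\Big(\beta^2+\beta^2\sum_{k<K}\|\nabla F(z_k)\|^2\Big).$$
Moreover, $z_{k+1}=z_k-\beta(\nabla F(z_k)+O(s_k))$ and $v_k=z_k+O(s_k)$. The argument of part (a) now applies with $\Phi=F$, $y_k=z_k$, $e_k=s_k$ and $I_k=0$. Estimate (20) becomes $\Xi=O(\beta^2\Gamma+\beta^2/K)$, and both terms are absorbed. ∎
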